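# Accurate Local Minimizers in $\mathcal L_\infty$ Model Reduction Are Nearly Optimal and NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimization methods for $\mathcal L_\infty$ model reduction aim at a local minimizer of the error. We ask how good such a model is, and whether it can be found efficiently. For a system with one input and one output, we prove that the error $\gamma$ of any local minimizer of order $r$ exceeds the optimal error by at most $50\gamma^2/\sigma_r$, where $\sigma_r$ is the $r$th Hankel singular value. A local minimizer with $\gamma\le\sigma_r/100$ is therefore within a factor two of optimal. For $r\ge2$, one with $\gamma$ close to $\sigma_r$ can be arbitrarily poor. A bound with $5\sum_{j\le r}1/\sigma_j$ in place of $50/\sigma_r$ holds for any numbers of inputs and outputs. We then prove that, for stable scalar systems, it is NP-hard to find a local minimizer that is no worse than balanced truncation. This remains so if the minimizer need only be located to within one third of the optimal error. Verifying local optimality is coNP-hard.

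## 1. Introduction

Let $H(s)=C(sE-A)^{-1}B+D$ be the transfer function of a real descriptor system. We assume that
$$\|H\|:=\sup_{\omega\in\mathbb R}\sigma_{\max}(H(\mathrm i\omega))$$
is finite. By the *order* of a rational function we mean its McMillan degree, and $n$ denotes the order of $H$. Let $\mathcal R_r$ be the set of real rational functions that have the size of $H$, have order at most $r$, and are bounded on the imaginary axis. The objective and the optimal value of the $\mathcal L_\infty$ model reduction problem are
$$\mathcal F(R):=\|H-R\|,\qquad e_r:=\inf_{R\in\mathcal R_r}\mathcal F(R).$$

A *local minimizer* minimizes $\mathcal F$ over an $\mathcal L_\infty$ neighborhood of itself in $\mathcal R_r$. For a model of order exactly $r$, this is the same as local optimality with respect to the entries of a minimal realization. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the Hankel singular values of $H$. If $H$ is unstable, the values of its stable and antistable parts are merged into one list. In either case $e_r\ge\sigma_{r+1}$.

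Since $\mathcal F$ is not convex in the parameters of $R$, Mengi [10] proposes to compute a local minimizer, starting for instance from the balanced truncation. In his smaller examples the resulting errors are usually within a factor two of $\sigma_{r+1}$. He notes that the quality of the result depends on the initial model. Two questions underlie any approach of this kind. What does local optimality guarantee about the error? Is a local minimizer a tractable target?

### 1.1. Literature and Contributions

For stable $H$, balanced truncation has error at most $2\sum_{j>r}\sigma_j$, and Hankel norm approximation obeys a similar bound [5]. For scalar systems, a convex relaxation due to Megretski [9] comes within a factor $r+1$ of optimal. Methods that improve a given model by optimization include [2, 10, 15].

Best complex rational approximations need not be unique [6]. Their quality can be certified when the error curve is nearly circular and has a large enough winding number [14], or when Ruttan's semidefiniteness condition holds [13, 16]. A local minimizer need not satisfy either condition. Ghane and Hassibi [4] recently proved that the global problem is NP-hard for stable scalar systems. Their result does not address local minimizers.

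We prove the following.

1. **Quality (Theorem 3.2).** If $H$ is scalar and $1\le r\le n$, then every local minimizer, and indeed every first-order stationary point, satisfies
$$\mathcal F(R)\le e_r+50\,\mathcal F(R)^2/\sigma_r .$$
No stability or smoothness assumption is needed, and the constant does not depend on $n$, $r$ or the poles. The bound is informative when $\mathcal F(R)<\sigma_r/50$. For matrix-valued $H$ it holds with $5\sum_{j\le r}1/\sigma_j$ in place of $50/\sigma_r$.

2. **Limits (Propositions 4.1 and 4.2).** For $r\ge2$, arbitrarily poor strict local minimizers occur at error levels arbitrarily close to $\sigma_r$. For stationary points of $2\times2$ systems, the scalar bound fails with any constant.

3. **Hardness (Theorem 5.1 and Corollary 5.2).** For stable scalar systems, testing local optimality is coNP-hard. It is NP-hard to get within distance $e_r/3$ of any local minimizer whose error is at most $2^n$ times that of balanced truncation.

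To our knowledge, the first item is the first bound of its kind that holds for all local minimizers, and the third is the first hardness result for them. The first item is used in the proof of the third, where it rules out local minimizers that would reveal nothing about the encoded instance.

Several ideas come from earlier work. Fixed-rank matrix manifolds are known to have curvature of order $1/\sigma_r$; see [8]. The difficulty here is to pass from the Hankel norm to the $\mathcal L_\infty$ norm without losing a factor that grows with $r$. Encoding a hard problem in a degenerate second-order condition goes back to Murty and Kabadi [11]. Ahmadi and Zhang [1] used this idea to show that local minimizers of quadratic programs are hard to locate. From [4] we take the device of imposing sign conditions through unit peaks with alternating phases. The good models in [4] are tiny compared with their error, whereas ours must be very large, so the encoding itself is different.

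### 1.2. Outline

Section 2 defines stationarity and relates it to Hankel operators. The error bounds are proved in Section 3, and Section 4 gives the examples that limit them. Section 5 contains the reduction from PARTITION.

## 2. Stationary Points and Hankel Operators

Let $R(s)=C\Phi B+D$, with $\Phi=(sI-A)^{-1}$, be a minimal realization of a reduced model. Its first-order variations form the linear space
$$T_R:=\{C\Phi A'\Phi B+C'\Phi B+C\Phi B'+D' : A',B',C',D'\text{ real}\},\tag{2.1}$$
which contains $R$. If $R=p/q$ is scalar, in lowest terms and of order $\rho$, then $T_R=\mathcal P_{2\rho}/q^2$. Here $\mathcal P_j$ denotes the real polynomials of degree at most $j$.

We call $R$ *stationary* if $\|H-R-\tau\|\ge\|H-R\|$ for all $\tau\in T_R$. By convexity of the norm, this says that $\mathcal F$ has no negative directional derivative with respect to $(A,B,C,D)$. Hence every local minimizer is stationary. A stationary $R$ satisfies $\mathcal F(R)=\operatorname{dist}(H,T_R)$, so for every model $R_*$,
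$$\mathcal F(R)\le\mathcal F(R_*)+\operatorname{dist}(R_*,T_R).\tag{2.2}$$
All distances are taken in $\mathcal L_\infty$.

In the scalar case, put $G=H-R$, and call $\omega\in[0,\infty]$ a *peak* if $|G(\mathrm i\omega)|=\|G\|$. We use Kolmogorov's test: if some $\tau\in T_R$ satisfies
$$\operatorname{Re}(\overline G\tau)(\mathrm i\omega)>0\quad\text{at every peak }\omega,\tag{2.3}$$
then $\|G-u\tau\|<\|G\|$ for small $u>0$, and $R$ is not stationary.

For the rest of this section and in Section 3, we use the variable $z=(1+s)/(1-s)$. A rational function is then *stable* if all its poles lie in the open unit disk. For stable $R$, the change of variable acts on realizations by a diffeomorphism, so (2.1) keeps its form.

Let $\mathsf H^2$ and $\mathsf H^\infty$ be the Hardy spaces of the disk, and let $P_-$ be the projection onto $\mathsf H^2_-=L^2\ominus\mathsf H^2$. The Hankel operator of $G$ is $\Gamma_G:u\mapsto P_-(Gu)$, acting on $\mathsf H^2$. Write $\|\cdot\|_1$ for the trace norm. We use three classical facts about rational $G$.

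- The rank of $\Gamma_G$ is the order of the stable part of $G$ (Kronecker; see [12]).
- $\|\Gamma_G\|=\operatorname{dist}(G,\mathsf H^\infty)$ (Nehari; see [12]).
- If $G$ is stable, then some constant matrix is within distance $\|\Gamma_G\|_1$ of $G$ (Glover [5, Section 9]).

The Hankel singular values $\sigma_j(G)$ are the singular values of $\Gamma_G\oplus\Gamma_{G(1/z)}$. Thus $|\sigma_j(G)-\sigma_j(G')|\le\|G-G'\|$. If $H$ is stable and $\mathcal F(R)<\sigma_r$, then $\Gamma_R$ has rank at least $r$. Therefore
$$H\text{ stable},\ \ R\in\mathcal R_r,\ \ \mathcal F(R)<\sigma_r\quad\Longrightarrow\quad R\text{ is stable and has order }r.\tag{2.4}$$

Now let $R$ be stable. Let $\Pi_{\rm in}$ and $\Pi_{\rm out}$ be the orthogonal projections onto $\ker\Gamma_R$ and $(\operatorname{ran}\Gamma_R)^\perp$. There are square rational inner functions $\Theta_{\rm in}$ and $\Theta_{\rm out}$ with
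$$\ker\Gamma_R=\Theta_{\rm in}\mathsf H^2,\qquad(\operatorname{ran}\Gamma_R)^\perp=\Theta_{\rm out}^{-1}\mathsf H^2_-.$$
They are the denominators in the inner coprime factorizations of $R$. Their inverses have realizations $\Theta_{\rm in}^{-1}=D_1+K_1\Phi B$ and $\Theta_{\rm out}^{-1}=D_2+C\Phi K_2$ [12, 17]. Define the complex linear space
$$\mathcal T_R:=\{\tau\text{ stable}:\Theta_{\rm out}\,\tau\,\Theta_{\rm in}\in\mathsf H^\infty\}.$$

**Lemma 2.1.** *Let $R$ and $\varphi$ be stable, with $R$ real.*

*(i) If $\varphi$ is real, then $\operatorname{dist}(\varphi,T_R)\le\operatorname{dist}(\varphi,\mathcal T_R)$.*

*(ii) $\operatorname{dist}(\varphi,\mathcal T_R)\le\|\Gamma_{\Theta_{\rm out}\varphi\Theta_{\rm in}}\|_1=\|\Pi_{\rm out}\Gamma_\varphi\Pi_{\rm in}\|_1$.*

*Proof.* (i) By the realizations above, each $\tau\in\mathcal T_R$ has the form
$$C\Phi X_1\Phi B+X_2\Phi B+C\Phi X_3+X_4$$
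with rational $X_i\in\mathsf H^\infty$. Expand the $X_i$ in power series, and note that $z^j\Phi-A^j\Phi$ is a polynomial. It follows that $P_-\tau$ lies in the complex span of $T_R$. So does $\tau$, which differs from $P_-\tau$ by a constant. The average of $\tau(z)$ and $\overline{\tau(\bar z)}$ then lies in $T_R$, and it is no farther from $\varphi$ than $\tau$ is.

(ii) Put $\psi=P_-(\Theta_{\rm out}\varphi\Theta_{\rm in})$, and choose a constant $\psi_0$ with $\|\psi-\psi_0\|\le\|\Gamma_\psi\|_1$. Then
$$\varphi-\Theta_{\rm out}^{-1}(\psi-\psi_0)\Theta_{\rm in}^{-1}\in\mathcal T_R,$$
which gives the inequality. The equality holds because multiplication by a square inner function is unitary on $L^2$. ∎

## 3. A Global Error Bound for Stationary Points

For scalar $R$, both inner functions can be taken to be the Blaschke product $\Theta$ whose zeros are the poles of $R$. We show that the trace norm in Lemma 2.1 can then be replaced by the operator norm, provided the poles of $\varphi$ are close to those of $R$ in the following sense.

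For finite Blaschke products $\Theta$ and $\Xi$, put
$$\vartheta(\Theta,\Xi):=\operatorname{dist}(\Theta,\Xi\mathsf H^\infty)=\|(I-P_\Xi)P_\Theta\|,$$
where $P_\Xi$ is the projection of $\mathsf H^2$ onto $\Xi\mathsf H^2$. The equality is Nehari's theorem. The second expression shows that $\vartheta$ obeys the triangle inequality. It also shows that $\vartheta$ is symmetric when the two degrees are equal, since it is then the sine of the largest angle between two subspaces of the same finite dimension. Finally, $\operatorname{dist}(\cdot,\Xi\mathsf H^\infty)$ is submultiplicative on $\mathsf H^\infty$, because $\Xi\mathsf H^\infty$ is an ideal.

**Lemma 3.1.** *Let $R$ and $\varphi$ be scalar and stable. Let $\Xi$ be a finite Blaschke product with $\Theta^2\Xi\varphi\in\mathsf H^\infty$ and $\vartheta(\Theta,\Xi)\le1/20$. Then*
$$\operatorname{dist}(\varphi,\mathcal T_R)\le6\,\|\Gamma_{\Theta^2\varphi}\|.$$

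*Proof.* On the unit circle, membership in $\mathcal T_R$ consists of two conditions: $\bar\tau\in\mathsf H^\infty$ and $\Theta^2\tau\in\mathsf H^\infty$. The isometry $J\tau=\overline{\Theta^2\tau}$ exchanges them and preserves $\mathcal T_R$. We enforce the two conditions alternately, using corrections of constant modulus.

Start with $\varphi_1=\varphi$ and $\Xi_1=\Xi$. Suppose that $\varphi_j$ is stable and $f_j:=\Theta^2\Xi_j\varphi_j\in\mathsf H^\infty$. Put
$$\varepsilon_j=\|\Gamma_{\Theta^2\varphi_j}\|=\operatorname{dist}(f_j,\Xi_j\mathsf H^\infty),\qquad\vartheta_j=\vartheta(\Theta,\Xi_j).$$
If $\varepsilon_j=0$, then $\varphi_j\in\mathcal T_R$ and we stop. Otherwise let $\alpha_j=2^{-j-1}$ and $\lambda_j=\varepsilon_j/\alpha_j$.

We have $\operatorname{dist}(f_j/\lambda_j,\Xi_j\mathsf H^\infty)=\alpha_j<1$. The Schur–Nevanlinna algorithm, ended with a unimodular constant [3, Chapters I and IV], therefore gives a Blaschke product $\Xi_{j+1}$ of the same degree as $\Xi_j$ such that $f_j-\lambda_j\Xi_{j+1}\in\Xi_j\mathsf H^\infty$. In particular,
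$$\vartheta(\Xi_j,\Xi_{j+1})=\vartheta(\Xi_{j+1},\Xi_j)=\alpha_j,\qquad\vartheta_{j+1}\le\vartheta_j+\alpha_j.$$

Define
$$\varphi_{j+1}=J\big(\varphi_j-\lambda_j\overline{\Theta^2\Xi_j}\,\Xi_{j+1}\big).$$
Then
$$\overline{\varphi_{j+1}}=\overline{\Xi_j}(f_j-\lambda_j\Xi_{j+1})\in\mathsf H^\infty,\qquad\Theta^2\varphi_{j+1}=\overline{\varphi_j}-\lambda_j\Theta^2\Xi_j\overline{\Xi_{j+1}}.$$
So $\varphi_{j+1}$ is stable and $f_{j+1}\in\mathsf H^\infty$. Submultiplicativity gives
$$\varepsilon_{j+1}=\lambda_j\operatorname{dist}(\Theta^2\Xi_j,\Xi_{j+1}\mathsf H^\infty)\le\lambda_j\vartheta_{j+1}^2\alpha_j=\vartheta_{j+1}^2\varepsilon_j.$$

Now $\vartheta_2\le0.3$, and $\vartheta_j\le0.55$ for all $j$. Hence $\varepsilon_j\to0$. Since $\lambda_1=4\varepsilon_1$ and $\lambda_{j+1}\le2\vartheta_{j+1}^2\lambda_j$,
$$\sum_j\lambda_j\le4\varepsilon_1\Big(1+\frac{0.18}{1-0.605}\Big)\le6\varepsilon_1.$$
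By construction, $\operatorname{dist}(\varphi_j,\mathcal T_R)\le\lambda_j+\operatorname{dist}(\varphi_{j+1},\mathcal T_R)$. By Lemma 2.1(ii), $\operatorname{dist}(\varphi_j,\mathcal T_R)\le\varepsilon_j\deg\Xi$, which tends to zero. Summing over $j$ proves the lemma. ∎

**Theorem 3.2.** *Let $R$ be a stationary point of any order, and let $1\le k\le n$.*

*(i) If $H$ is scalar, then $\ \mathcal F(R)\le e_k+50\,\mathcal F(R)^2/\sigma_k$.*

*(ii) For any numbers of inputs and outputs, $\ \mathcal F(R)\le e_k+5\,\mathcal F(R)^2\sum_{j=1}^k1/\sigma_j$.*

*Proof.* Let $\gamma=\mathcal F(R)$. We may assume $\gamma>e_k$. We may also assume $\gamma<\sigma_k/50$ in (i) and $\gamma<\sigma_k/5$ in (ii), since otherwise the bounds are trivial.

Take any $R_*\in\mathcal R_k$ with $\mathcal F(R_*)<\gamma$. It has exactly $k$ nonzero Hankel singular values, and $\sigma_j(R_*)\ge\sigma_j-\gamma$. Write
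$$R=R_1(z)+R_2(1/z),\qquad R_*=\varphi_1(z)+\varphi_2(1/z),$$
with $R_l$ and $\varphi_l$ real and stable. The two parts of $R$ can be varied independently, so
$$\operatorname{dist}(R_*,T_R)\le\sum_{l=1,2}\operatorname{dist}(\varphi_l,T_{R_l}).$$
Fix $l$, write $\Gamma=\Gamma_{\varphi_l}$, and use the projections that belong to $R_l$. Since $\|\Gamma-\Gamma_{R_l}\|\le\|R_*-R\|\le2\gamma$,
$$\|\Gamma\Pi_{\rm in}\|\le2\gamma,\qquad\|\Pi_{\rm out}\Gamma\|\le2\gamma.\tag{3.1}$$

For (ii), use the identity $\Pi_{\rm out}\Gamma\Pi_{\rm in}=(\Pi_{\rm out}\Gamma)\,\Gamma^\dagger\,(\Gamma\Pi_{\rm in})$, where $\Gamma^\dagger$ is the pseudoinverse. Lemma 2.1 gives $\operatorname{dist}(\varphi_l,T_{R_l})\le4\gamma^2\|\Gamma^\dagger\|_1$. Summing over $l$,
$$\operatorname{dist}(R_*,T_R)\le4\gamma^2\sum_{j\le k}\frac1{\sigma_j-\gamma}\le5\gamma^2\sum_{j\le k}\frac1{\sigma_j}.$$

For (i), let $\Theta$ and $\Xi$ be the Blaschke products whose zeros are the poles of $R_l$ and $\varphi_l$, respectively. Then $\ker\Gamma=\Xi\mathsf H^2$, and $\|\Gamma u\|\ge(\sigma_k-\gamma)\|(I-P_\Xi)u\|$ for all $u$. By (3.1),
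$$\vartheta(\Theta,\Xi)\le\frac{2\gamma}{\sigma_k-\gamma}<\frac1{20}.$$
Also $\|\Gamma_{\Theta\varphi_l}\|=\|\Gamma\Pi_{\rm in}\|\le2\gamma$. Hence
$$\|\Gamma_{\Theta^2\varphi_l}\|=\operatorname{dist}(\Theta\cdot\Theta\Xi\varphi_l,\Xi\mathsf H^\infty)\le\vartheta(\Theta,\Xi)\,\|\Gamma_{\Theta\varphi_l}\|\le\frac{4\gamma^2}{\sigma_k-\gamma}.$$
Lemmas 2.1(i) and 3.1 now give
$$\operatorname{dist}(R_*,T_R)\le\frac{48\gamma^2}{\sigma_k-\gamma}\le\frac{50\gamma^2}{\sigma_k}.$$

In both cases, apply (2.2) and take the infimum over $R_*$. ∎

For scalar $H$, the theorem gives a certificate that is easy to check. If $R\in\mathcal R_r$ is stationary and $\mathcal F(R)\le\varepsilon\sigma_r/50$ with $\varepsilon<1$, then $\mathcal F(R)\le e_r/(1-\varepsilon)$. Once a descent method has passed this error level, the initial model has little influence on the error of any stationary point it reaches. If $H$ is stable, then (2.4) shows that $R$ is stable as well.

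## 4. Limits of the Error Bound

The first example shows that $\sigma_r$ is the correct threshold, up to an absolute constant.

**Proposition 4.1.** *For every $r\ge2$ and $\varepsilon\in(0,1)$ there are a stable scalar $H$ and a strict local minimizer $R$ of order $r$ with*
$$\mathcal F(R)=1,\qquad\sigma_r\ge1-\varepsilon,\qquad e_r\le\varepsilon.$$

*Proof.* Let $b(s)=\big(\frac{1-s}{1+s}\big)^r$, $G_a(s)=b(s/a)$ with $a>0$, and $R=\varepsilon/(1+s)^r$. Put $H=R+G_a$. Since $G_a$ is all-pass of order $r$, the three displayed relations hold.

We claim that, for small $a$, no nonzero $\tau\in T_R$ has $\operatorname{Re}(\overline{G_a}\tau)\ge0$ on the whole axis. Suppose otherwise. Then there are such functions $\tau_a$ of norm one that converge to some $\tau\ne0$ along a sequence $a\to0$. Because $G_a(\mathrm i\omega)\to(-1)^r$ for $\omega\neq0$, the stable function $(-1)^r\tau$ has nonnegative real part in the right half-plane. It cannot have a multiple zero at $s=0$, so $(\tau(0),\tau'(0))\ne(0,0)$.

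Along a subsequence, it follows that
$$\frac{\tau_a(as)}{|\tau_a(0)|+a|\tau_a'(0)|}\longrightarrow\alpha+\beta s,$$
with $\alpha,\beta$ real and not both zero. Thus $\operatorname{Re}\big(\overline{b(\mathrm i\omega)}(\alpha+\mathrm i\beta\omega)\big)\ge0$ for all $\omega>0$. Over this half-line, the argument of $\overline b$ grows by $r\pi$, while that of $\alpha+\mathrm i\beta\omega$ changes by at most $\pi/2$. The argument of the product therefore changes by more than $\pi$, a contradiction.

Fix an $a$ for which the claim holds. By compactness of the unit sphere of $T_R$, there is $c>0$ with $\|G_a-\tau\|\ge1+c\|\tau\|$ for all $\tau\in T_R$. The models near $R$ have the form $R+\tau+O(\|\tau\|^2)$, so $R$ is a strict local minimizer. ∎

The second example shows that part (i) of Theorem 3.2 is specific to scalar systems.

**Proposition 4.2.** *There is a sequence of stable $2\times2$ systems, with stationary points $R$ of orders $r\to\infty$, along which $e_r$ and $\mathcal F(R)^2/\sigma_r$ stay bounded while $\mathcal F(R)\to\infty$.*

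*Proof.* We work in the variable $z$. Let $r=2h$, $K=(\log h)^{2/3}$ and $L(z)=\sum_{j=1}^hz^{-j}/j$. Let $c$ be the constant nearest to $L$, which is real. Put
$$H=\operatorname{diag}(Kz^{-r},\,L/K),\qquad R=\operatorname{diag}(Kz^{-r},\,c/K).$$
The $(2,2)$ entry of every element of $T_R$ is constant, so $R$ is stationary. Also $\sigma_r\ge K$. Since $L$ has mean zero and $\log h\le L(1)=\|L\|\le1+\log h$,
$$\frac{\log h}{2K}\le\mathcal F(R)\le\frac{1+\log h}K.$$

Fejér's polynomial $y(z)=z^h(L(z)-L(1/z))$ satisfies the classical bound $\|y\|\le4$. Set
$$R_*=P_-\left(\begin{bmatrix}K\\z^h\end{bmatrix}z^{-r}\begin{bmatrix}1&y/K\end{bmatrix}\right).$$
Its Hankel operator factors through $\Gamma_{z^{-r}}$, so its order is at most $r$. Its diagonal agrees with that of $H$, and its off-diagonal entries have norms at most $5$. Hence $e_r\le5$. ∎

## 5. The Hardness of Finding a Local Minimizer

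An instance of PARTITION consists of positive integers $a_1,\dots,a_d$ with $d\ge2$. It is *solvable* if $\sum_i\epsilon_ia_i=0$ for some $\epsilon\in\{\pm1\}^d$. Deciding solvability is NP-complete [7]. In this section we return to the variable $s$. Transfer functions are given by rational coefficients written in binary.

**Theorem 5.1.** *From an instance of PARTITION one can compute, in polynomial time, an integer $r$ and stable real scalar functions $H$ and $R_0$ with the following properties. The order of $R_0$ is $r$, and*
$$n\le8r+6,\qquad\mathcal F(R_0)=1,\qquad\sigma_r\ge4^{8r+6}.$$

*(i) If the instance is not solvable, then $R_0$ is a global minimizer. It is the only stationary point in $\mathcal R_r$ with error at most $\sigma_r/100$.*

*(ii) If the instance is solvable, then no $R\in\mathcal R_r$ with $\|R-R_0\|\le3/4$ is a local minimizer.*

**Corollary 5.2.** *Let the input be a stable scalar $H$ and an order $r$.*

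*(i) Deciding whether a given stable model of order $r$ is a local minimizer is coNP-hard.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a model within distance $e_r/3$ of a local minimizer whose error is at most $2^n$ times that of balanced truncation.*

*Both statements hold under the promise $\sigma_r\ge4^ne_r$, and whether or not the reduced model is required to be stable.*

*Proof.* Part (i) is immediate from the theorem. For (ii), the systems in the theorem have $\sigma_{r+1}\le e_r\le1$. Balanced truncation therefore has error at most $2n$, and $2^n\cdot2n\le\sigma_r/100$. The returned model $\widetilde R$ satisfies $\|\widetilde R-R_0\|\le1/3$ if the instance is not solvable. Otherwise $\|\widetilde R-R_0\|>3/4-1/3>1/3$. Sturm sequences distinguish these cases in polynomial time. By (2.4), a stability constraint has no effect at these error levels. ∎

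The rest of the section proves Theorem 5.1. We use the following convention. The constants in $O(\cdot)$, and the reciprocals of positive constants written $c$, are at most $2^{P}$, where $P$ is a fixed polynomial in the size of the instance. They do not depend on the parameter $\delta$ introduced in Section 5.3. In particular, a rational matrix of polynomial bit length has norm $O(1)$, and so does its pseudoinverse. We write $|x|$ for the Euclidean norm of the coefficients of a polynomial $x$, and $\circ$ for the entrywise product of vectors.

### 5.1. A System of Quadratic Equations

Set
$$r=6d-7,\qquad k=5d-5,\qquad N=2r+2,$$
$$a=\sum_ia_i,\qquad b_i=(2a)^i,\qquad\eta=\frac1{10^4aN^2b_d}.$$
The growth of the $b_i$ ensures that
$$\Big|\sum_i\epsilon_ia_ib_i\Big|\ge b_d/2\qquad\text{for all }\epsilon\in\{\pm1\}^d.\tag{5.1}$$

The *nodes* are the frequencies $\omega_j=1+(j-2)\eta$, for $j=1,\dots,N$. Put $\theta_j=1-\omega_j^2$. Then $\theta_1\ge\eta$, $\theta_2=0$ and $\theta_3\le-\eta$. Moreover $|b_i\theta_j|\le\zeta$, where $\zeta:=3N\eta b_d=3/(10^4aN)$. Define
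$$M=\Big[\frac1{1+b_i\theta_j}\Big]\in\mathbb R^{d\times N},\qquad\mathcal S=\Big\{f\in\mathbb R^d:\sum_ia_if_i=0\Big\}.$$
The matrix $M$ is a row-scaled Cauchy matrix. It has rank $d$ and positive entries.

**Lemma 5.3.** *(i) Suppose that $f\in\mathcal S$, $\max_i|f_i|=1$, and $M\mu=f\circ f$ with all $\mu_j\ge-\eta^2$. Then the instance is solvable. Moreover, there are $f'\in\mathcal S$ and $\mu'$, both of size $O(1)$, with $M\mu'=f\circ f'$ and all $\mu_j'\ge1$.*

*(ii) If the instance is solvable, then there are $f\in\mathcal S$ and $\mu$, both of size $O(1)$, with $M\mu=f\circ f$ and all $\mu_j\ge c$.*

*Proof.* (i) Let $m=\sum_j\mu_j$. Then $\sum_j|\mu_j|\le m+2N\eta^2$, so
$$|f_i^2-m|\le2\zeta(m+2N\eta^2)\qquad\text{for all }i.$$
An index with $f_i^2=1$ shows that $m+2N\eta^2\le2$. Hence $f_i^2\ge1-8\zeta$ for all $i$. We can therefore write $f_i=\epsilon_i(1-u_i)$, with $\epsilon_i=\pm1$ and $0\le u_i\le8\zeta$.

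Since $f\in\mathcal S$, the integer $\sum_i\epsilon_ia_i$ equals $\sum_i\epsilon_ia_iu_i$, whose modulus is at most $8a\zeta<1$. So both sums vanish, and the instance is solvable.

Next consider
$$\Psi_j=\sum_i\frac{a_i}{f_i(1+b_i\theta_j)}.$$
The $i$th term differs from $\epsilon_ia_i(1+u_i-b_i\theta_j)$ by at most $140a_i\zeta^2$. Thus
$$\Big|\Psi_j+\theta_j\sum_i\epsilon_ia_ib_i\Big|\le140a\zeta^2<\eta b_d/4.$$
By (5.1), $\Psi_1$ and $\Psi_3$ have opposite signs, and both have modulus at least $\eta b_d/4$. Increasing the first or third entry of the all-ones vector therefore gives a $\mu'$ of size $O(1)$ with $\sum_j\Psi_j\mu_j'=0$. Put $f_i'=(M\mu')_i/f_i$. Then $\sum_ia_if_i'=\sum_j\Psi_j\mu'_j=0$.

(ii) Let $\epsilon$ solve the instance, and let $\mathbf e$ be the second coordinate vector of $\mathbb R^N$. Then $M\mathbf e=\epsilon\circ\epsilon$, so part (i) supplies $f'$ and $\mu'$. Take
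$$f=\epsilon+uf',\qquad\mu=\mathbf e+2u\mu'+u^2M^\dagger(f'\circ f').$$
Then $M\mu=f\circ f$ and $\mu_j\ge2u-O(u^2)$. A sufficiently small constant $u$ proves the claim. ∎

### 5.2. A Realization by Polynomials

Write $\theta=1+s^2$, so that $s=\mathrm i\omega_j$ gives $\theta=\theta_j$. Let
$$g(s)=(1-s)^{2k},\qquad\pi(\theta)=\prod_{j=1}^N(\theta-\theta_j),\qquad\chi(\theta)=\prod_{i=1}^d(1+b_i\theta),\qquad\xi_i=-1/b_i.$$
Define linear functionals $\ell=(\ell_1,\dots,\ell_N)$ and a positive diagonal matrix $W=\operatorname{diag}(w_j)$ by
$$\ell_j(y)=(-1)^{j-1}\frac{\operatorname{Im}(y\bar g)(\mathrm i\omega_j)}{|g(\mathrm i\omega_j)|},\qquad w_j=\frac{|g(\mathrm i\omega_j)|\,\chi(\theta_j)}{\omega_j\,|\pi'(\theta_j)|}.$$

Let $\mathcal K\subset\mathcal P_{2r}$ consist of the polynomials $x=g(s)\phi(\theta)$ with $\phi\in\mathcal P_{d-2}$. Give such an $x$ the coordinates
$$f_i(x)=\frac{\phi(\xi_i)}{a_i\chi'(\xi_i)},\qquad i=1,\dots,d.$$
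By Lagrange interpolation, $x\mapsto f(x)$ is an isomorphism from $\mathcal K$ onto $\mathcal S$.

Let $Y$ be the monic polynomial of degree $d$ with $Y(\xi_i)=b_i/(a_i\chi'(\xi_i))^2$. Define
$$p_0(s)=\text{the polynomial part of }\ \frac{g(s)^2g(-s)\chi(\theta)}{s\,Y(\theta)\,\pi(\theta)}.$$
Its degree is $6k-2N-1=r$. Let $V(x)$ denote the quotient in the division of $x$ by $p_0$. All these data are rational and computable in polynomial time.

**Lemma 5.4.** *(i) The map $W\ell$ takes $\mathcal P_{2r}$ onto $\ker M$, and its kernel in $\mathcal P_{2r}$ is $\mathcal K$.*

*(ii) For $x,y\in\mathcal K$, we have $MW\ell(xV(y))=f(x)\circ f(y)$.*

*Proof.* Write $[\,\cdot\,]$ for the coefficient of $s^{-1}$ in the expansion at infinity. For a rational function $\psi$ we have $[\psi(\theta)]=0$. Substitution in a large contour integral shows that $[s\psi(\theta)]$ is the sum of the finite residues of $\psi$.

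For a real polynomial $x$, write $x(s)g(-s)=x_{\rm e}(\theta)+s\,x_{\rm o}(\theta)$. Then $\operatorname{Im}(x\bar g)(\mathrm i\omega_j)=\omega_jx_{\rm o}(\theta_j)$. The sign of $\pi'(\theta_j)$ is $(-1)^{j-1}$. Hence
$$(MW\ell(x))_i=\sum_j\frac{x_{\rm o}(\theta_j)\chi(\theta_j)}{(1+b_i\theta_j)\pi'(\theta_j)}=\left[\frac{x(s)g(-s)\chi(\theta)}{(1+b_i\theta)\pi(\theta)}\right].\tag{5.2}$$

(i) For $x\in\mathcal P_{2r}$, the function in brackets has degree at most $2r+2k+2d-2-2N=-2$. Thus $W\ell(x)\in\ker M$.

Since $\deg x_{\rm o}<N$, we have $\ell(x)=0$ exactly when $x(s)g(-s)$ is even. The polynomials $g(s)$ and $g(-s)$ are coprime, so this means that $x$ is $g$ times an even polynomial. As $r-k=d-2$, the kernel is $\mathcal K$. The rank is therefore $2r+1-(d-1)=N-d$, which is the dimension of $\ker M$.

(ii) Let $x=g\phi(\theta)$ and $y=g\tilde\phi(\theta)$, and apply (5.2) to $xV(y)$. By the degree count in (i), replacing $V(y)$ with $y/p_0$ does not change the coefficient of $s^{-1}$. By the definition of $p_0$,
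$$\frac{g(s)^2g(-s)\chi(\theta)}{p_0(s)\pi(\theta)}=sY(\theta)\,(1+\rho(s)),\qquad\deg\rho\le-r-1.$$
The term containing $\rho$ has degree at most $4(d-2)+(2d+1)-2-(r+1)=-3$, so it contributes nothing. What remains is
$$\left[\frac{s\,\phi(\theta)\tilde\phi(\theta)Y(\theta)}{1+b_i\theta}\right]=\frac{\phi(\xi_i)\tilde\phi(\xi_i)Y(\xi_i)}{b_i}=f_i(x)f_i(y).\qquad∎$$

### 5.3. Construction of the System

The zeros and poles of
$$X(\omega)=\prod_{j=1}^N\frac{\omega+(-1)^{j-1}\omega_j}{\omega-(-1)^{j-1}\omega_j}$$
interlace. So one of $\pm X$ maps the upper half-plane into itself. Also $X(-\omega)=1/X(\omega)$. For one choice of sign, the formula
$$U(\mathrm i\omega)=\mathrm i\,\frac{X(\omega)\mp\mathrm i}{X(\omega)\pm\mathrm i}$$
therefore defines a stable real all-pass function of order $N$. It satisfies $U(\mathrm i\omega_j)=(-1)^{j-1}\mathrm i$.

The function $Z(s)=\frac1{20N}\sum_j\frac s{s^2+\omega_j^2}$ is positive real, so $Z/(1+Z)$ is stable. For a small $\delta>0$, put $q_0(s)=(1+\delta s)^r$ and
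$$G_0=\frac{UZ}{1+Z}\Big(\frac{1-s}{1+s}\Big)^k\frac{q_0(-s)}{q_0(s)},\qquad R_0=\frac{\delta p_0}{q_0},\qquad H=R_0+G_0.$$
Every requirement on $\delta$ below has the form $\delta\le c$. So we can take $\delta$ to be a power of $1/2$ of polynomial bit length. The function $H$ is stable, and its order is at most $3N+k+r\le8r+6$.

For $\omega\ge0$, let $h(\omega)$ be the distance to the nearest node. On the axis, $1-|G_0|^2=1/(1+|Z|^2)$ and $|Z|\le1/(20h)$. Therefore $\|G_0\|=1$, the value one is attained exactly at the nodes, and
$$1-|G_0(\mathrm i\omega)|^2\ge c\,h(\omega)^2\quad(\omega\le2),\qquad|G_0(\mathrm i\omega)|\le\tfrac1{10}\quad(\omega\ge2).\tag{5.3}$$
The phases were chosen so that, for every function $y$,
$$\operatorname{Re}\big(\overline{G_0}\,y/q_0^2\big)(\mathrm i\omega_j)=\ell_j(y)/|q_0(\mathrm i\omega_j)|^2.\tag{5.4}$$

The derivative of $G_0(\mathrm i\omega)$ is $O(1)$ on $[0,2]$. To see this, note that the factors independent of $\delta$ have a stable denominator $Q$ of polynomial bit length. The Bézout identity for $Q(s)$ and $Q(-s)$ gives $|Q(\mathrm i\omega)|\ge c$ on $[0,2]$.

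In the variable $\hat s=\delta s$ we have
$$R_0=\delta^{1-r}\,\frac{\hat p(\hat s)}{(1+\hat s)^r},\qquad\hat p(\hat s)=p_{0,r}\,\hat s^r+O(\delta),$$
where $p_{0,r}$ is the leading coefficient of $p_0$ and the error is measured coefficientwise. The Gramians of the companion realization of $\hat s^r/(1+\hat s)^r$ are nonsingular and have polynomial bit length. Its $r$th Hankel singular value is thus at least $c$. Frequency scaling preserves Hankel singular values. So $R_0$ has order $r$, and for small $\delta$,
$$\sigma_r\ge c\,\delta^{1-r}-1\ge4^{8r+6}.$$

### 5.4. The Models with Small Error

Every $x\in\mathcal P_{2r}$ has a unique representation $x=uq_0+p_0v$ with $u\in\mathcal P_{r-1}$ and $v\in\mathcal P_r$. Indeed, this is an $O(\delta)$ perturbation of division by $p_0$. It follows that
$$v=V(x)+O(\delta|x|).\tag{5.5}$$
We associate with $x$ the denominator $q=q_0-v$ and the model $R=\delta(p_0+u)/q$. Then
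$$\Delta:=R-R_0=\frac{\delta x}{q_0q},\qquad G=H-R=G_0-\Delta.\tag{5.6}$$

**Lemma 5.5.** *Every $R\in\mathcal R_r$ with $\mathcal F(R)\le2$ has this form, and $T_R=\mathcal P_{2r}/q^2$. Moreover $\|v/q_0\|=O(\delta)$ and $|v|=O(\delta)$. The coefficient of $s^l$ in $x$ is $O(\delta^{l-1})$.*

*Proof.* By (2.4), $R$ has order $r$. Since $\|\Delta\|\le3<|R_0(\infty)|$, its numerator has degree $r$. Scaling that numerator to have the leading coefficient of $\delta p_0$ gives the stated form.

Write $x(s)=\hat x(\hat s)$, $v(s)=\hat v(\hat s)$ and $u(s)=\delta^{-r}\hat u(\hat s)$. Then
$$\delta^r\hat x=\hat u\,(1+\hat s)^r+\hat p\,\hat v.$$
Since $\hat s^r$ and $(1+\hat s)^r$ are coprime, $|\hat v|=O(\delta^r|\hat x|)$. Up to factors $O(1)$, the norms $|\hat v|$ and $|\hat x|$ equal $\|v/q_0\|$ and $\|x/q_0^2\|$.

By (5.6), $\delta x/q_0^2=\Delta(1-v/q_0)$. Consequently
$$\|v/q_0\|=O(\delta^{r-1})(1+\|v/q_0\|).$$
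Thus $|\hat v|=O(\delta^{r-1})$ and $|\hat x|=O(1/\delta)$, which give all the claims. ∎

The lemma also shows that $\mathcal F$ attains its minimum on $\mathcal R_r$. The polynomials $x$ with $\|v/q_0\|\le1/2$ and $\mathcal F(R)\le2$ form a compact set, on which $\mathcal F$ is continuous.

The next lemma describes the error near $\mathcal K$, where its first-order variation vanishes.

**Lemma 5.6.** *Let $R\in\mathcal R_r$ correspond to $x=tx_1+t^2x_2$, where $0<t\le\delta$, $x_1\in\mathcal K$, and $|x_1|,|x_2|=O(1)$. Put*
$$\beta_j=\ell_j\big(x_2+x_1V(x_1)\big),\qquad\beta=\min_j\beta_j.$$
*Then*
$$\mathcal F(R)^2\ge1-2\delta t^2\big(\beta+O(\delta)\big).\tag{5.7}$$
*Suppose that $\omega\le2$ is a peak, with nearest node $\omega_j$. Then equality holds in (5.7), and $\beta_j=\beta+O(\delta)$. Furthermore, let $\tau=\delta(ty_1+t^2y_2)/q^2$, where $y_1\in\mathcal K$ and $y_2\in\mathcal P_{2r}$ have size $O(1)$. Then*
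$$\operatorname{Re}(\overline G\tau)(\mathrm i\omega)=\delta t^2\Big(\ell_j\big(y_2+2y_1V(x_1)\big)+O(\delta)\Big).\tag{5.8}$$

*Proof.* For frequencies in $[0,2]$ we have $q_0=1+O(\delta)$. By (5.5), also $q_0/q=1+tV(x_1)+O(\delta t)$. Hence
$$\Delta=\delta q_0^{-2}\Big(tx_1+t^2\big(x_2+x_1V(x_1)\big)+O(\delta t^2)\Big).$$
Now use (5.4), together with $\ell(x_1)=0$ and $|\Delta|^2=O(\delta^2t^2)$. At every node,
$$|G(\mathrm i\omega_l)|^2=1-2\delta t^2\big(\beta_l+O(\delta)\big).$$
This proves (5.7).

The derivative of $|G|^2-|G_0|^2$ on $[0,2]$ is $O(\delta t)$. At a peak $\omega\le2$, with $h=|\omega-\omega_j|$, the bound (5.3) therefore gives
$$0\le|G(\mathrm i\omega)|^2-|G(\mathrm i\omega_j)|^2\le-ch^2+O(\delta t)\,h.$$
So $h=O(\delta t)$, and the difference in the middle is $O(\delta^2t^2)$. This yields equality in (5.7), and also $\beta_j=\beta+O(\delta)$.

Finally, $G(\mathrm i\omega)=G_0(\mathrm i\omega_j)+O(\delta t)$, while $\tau$ and its derivative are $O(\delta t)$ on $[0,2]$. Thus
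$$\operatorname{Re}(\overline G\tau)(\mathrm i\omega)=\operatorname{Re}(\overline{G_0}\tau)(\mathrm i\omega_j)+O(\delta^2t^2).$$
Substituting $(q_0/q)^2=1+2tV(x_1)+O(\delta t)$ and using (5.4) gives (5.8). ∎

### 5.5. Proof of Theorem 5.1

The main step is the following claim.

> Let $R\in\mathcal R_r$ be stationary, with $R\ne R_0$ and $\gamma:=\mathcal F(R)\le2$. Then the instance is solvable, and $\|R-R_0\|>3/4$.

Let $x\ne0$ correspond to $R$ as in Lemma 5.5. Split it orthogonally as $x=x'+x''$, with $x'\in\mathcal K$. We first record the effect of the direction
$$\tau_0=-\delta x/q^2=-\Delta(1+v/q)\in T_R.$$
Since $G_0=G+\Delta$, at every peak we have $-2\operatorname{Re}(\overline G\Delta)=\gamma^2-|G_0|^2+|\Delta|^2$. Hence, at every peak,
$$\operatorname{Re}(\overline G\tau_0)\ge\tfrac12\big(\gamma^2-|G_0|^2\big)-2\,|\Delta v/q|.\tag{5.9}$$
If $\gamma\ge1$, then (5.3) and Lemma 5.5 show that the right-hand side exceeds $1/4$ at every peak $\omega\ge2$.

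*Case 1: $|x''|>C_1|x||v|$, where $C_1$ is a sufficiently large constant.*

By Lemma 5.4(i), a combination of the $\ell_j$ with positive weights vanishes on $\mathcal P_{2r}$, and $\ell$ is injective on $\mathcal K^\perp$. So $\ell_j(x)\le-c|x''|$ for some $j$. Also $\ell_j(xq_0/q)=\ell_j(x)+O(|x||v|)$. Evaluating $G$ at this node and using (5.4) gives
$$\gamma^2-1\ge c\,\delta|x''|.$$
At a peak $\omega\le2$, the right-hand side of (5.9) is therefore at least $c\,\delta|x''|-O(\delta|x||v|)$. This is positive if $C_1$ is large. So $\tau_0$ satisfies (2.3), contrary to stationarity.

*Case 2: $|x''|\le C_1|x||v|$.*

By Lemma 5.5 and (5.5), we have both $|x''|=O(\delta|x|)$ and $|x''|=O(|x|^2)$. In particular $x'\neq0$. We can write
$$x=tx_1+t^2x_2,\qquad t>0,\quad x_1\in\mathcal K,\quad\max_i|f_i(x_1)|=1,\quad|x_2|=O(1).$$
Every nonzero element of $\mathcal K$ has degree at least $2k$. So $|x'|$ is bounded by $O(1)$ times its coefficients of degree $2k$ and higher. Lemma 5.5 then gives $|x|=O(\delta^{2k-1})+O(\delta|x|)$. Hence $t=O(\delta^{2k-1})$, and Lemma 5.6 applies.

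Put $f=f(x_1)$ and $\mu_j=w_j\beta_j$. By Lemma 5.4, $M\mu=f\circ f$.

Suppose that some $\mu_j<-\eta^2$. Then $\beta\le-c$, and $\gamma>1$ by (5.7). Take $y_1=-x_1$ and $y_2=-2x_2$ in (5.8). At every peak $\omega\le2$,
$$\operatorname{Re}(\overline G\tau)=\delta t^2\big(-2\beta+O(\delta)\big)>0.$$
For the other peaks, note that
$$\|\tau-\tau_0\|=\|\delta t^2x_2/q^2\|=O(\delta^{4k-2r-1})=O(\delta).$$
So $\operatorname{Re}(\overline G\tau)>0$ at those peaks too, by (5.9). This contradicts stationarity.

Therefore all $\mu_j\ge-\eta^2$. By Lemma 5.3(i), the instance is solvable, and we obtain vectors $f'$ and $\mu'$. Choose $y_1\in\mathcal K$ with $f(y_1)=f'$. By Lemma 5.4, there is $y_2\in\mathcal P_{2r}$ of size $O(1)$ with
$$W\ell\big(y_2+2y_1V(x_1)\big)=2\mu'.$$
By (5.8), the corresponding $\tau$ has $\operatorname{Re}(\overline G\tau)>0$ at every peak $\omega\le2$. Since $R$ is stationary, there must be a peak $\omega>2$. At that peak, (5.3) and (5.7) give
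$$|\Delta(\mathrm i\omega)|\ge\gamma-\tfrac1{10}\ge\tfrac9{10}-O(\delta)>\tfrac34.$$
This proves the claim.

*Part (i).* Suppose that the instance is not solvable. Let $R\in\mathcal R_r$ be stationary, with $\mathcal F(R)\le\sigma_r/100$. Theorem 3.2 gives $\mathcal F(R)\le2e_r\le2$, so $R=R_0$ by the claim. A global minimizer exists, is stationary, and has error at most one. It is therefore $R_0$.

*Part (ii).* Suppose that the instance is solvable. Every model within distance $3/4$ of $R_0$ has error at most two. By the claim, none of these models other than $R_0$ is stationary. It remains to show that $R_0$ is not a local minimizer.

Take $f$ and $\mu$ from Lemma 5.3(ii), and choose $x_1\in\mathcal K$ with $f(x_1)=f$. By Lemma 5.4, there is $x_2\in\mathcal P_{2r}$ of size $O(1)$ with $W\ell(x_2+x_1V(x_1))=\mu$. Thus $\beta\ge c$.

The models $R_t$ that correspond to $tx_1+t^2x_2$ tend to $R_0$ as $t\to0^+$. For small $t$, all their peaks lie in $[0,2]$, by (5.3). Equality then holds in (5.7), and so
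$$\mathcal F(R_t)<1=\mathcal F(R_0).\qquad∎$$

## 6. Conclusion

For scalar systems, the Hankel singular value $\sigma_r$ marks, up to an absolute constant, the error level below which local optimality implies near global optimality. Finding a local minimizer below that level is nevertheless NP-hard. Unless $\mathrm P=\mathrm{NP}$, no method that descends from the balanced truncation can be guaranteed to get close to a local minimizer in polynomial time.

The hardness result concerns the location of local minimizers. In our instances $R_0$ is always stationary, by Lemma 5.4(i), and its error is exponentially close to optimal, by Theorem 3.2. Stationarity is thus a more realistic goal for an algorithm, and it is all that the error bound requires.

We have not determined the complexity of finding a stationary point, or of finding a local minimizer with no restriction on its error. We also leave open whether scalar local minimizers with error between $\sigma_r/50$ and a fixed fraction of $\sigma_r$ are within a constant factor of optimal.
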